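# How Often Can the Matrix Mechanism Be Beaten? Superefficiency on the $\ell_p^p$-metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for answering linear queries under $(\epsilon,\delta)$-differential privacy concern the worst input, and a private mechanism can always be exact on one input. We ask on what fraction of all inputs a mechanism can beat the optimal worst-case $\ell_p^p$ error by a factor $K>1$. The answer is $\delta^{(1+o(1))K}$ for every query matrix, provided that $\delta$ is negligible in the universe size and the target error is large compared with the effect of $\log(1/\delta)/\epsilon$ individuals. This fraction is attained by a mechanism that is also asymptotically optimal in the worst case. For larger $\delta$, we bound the exponent on both sides by the factorization norm $\gamma_{(p)}$. This extends the lower bound of Liu, Upadhyay and Zou (2024) from the worst input to all but a $\mathrm{poly}(\delta)$ fraction of inputs. As applications, we give tight bounds for prefix sum and parity queries.

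## 1 Introduction

A set of $m$ linear queries on a dataset $x\in\mathbb R^n$ is a nonzero matrix $A\in\mathbb R^{m\times n}$, and the true answer is $Ax$. Datasets $x,x'$ are *neighboring* if $\|x-x'\|_1\le1$.

**Definition 1** ([DMNS06]). A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* (DP) if $\Pr[\mathcal M(x)\in U]\le e^\epsilon\Pr[\mathcal M(x')\in U]+\delta$ for all neighboring $x,x'$ and all Borel sets $U$.

We write the $\ell_p^p$ error at an input, and its optimal worst-case value, as
$$\mathsf{err}(\mathcal M,x)=\big(\mathbb E\|\mathcal M(x)-Ax\|_p^p\big)^{1/p},\qquad \mathsf{opt}_{\epsilon,\delta}(A)=\inf_{\mathcal M}\sup_x\mathsf{err}(\mathcal M,x),$$
where $\mathcal M$ ranges over $(\epsilon,\delta)$-DP mechanisms.

The *matrix mechanism* [LMH+15] factors $A=LR$ and releases $L(Rx+z)$ for a Gaussian vector $z$. Its error is governed by the norm
$$\gamma_{(p)}(A)=\min_{LR=A}\Big(\sum_i (LL^\top)_{ii}^{p/2}\Big)^{1/p}\|R\|_{1\to2}$$
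of Nikolov and Tang [NT24]. Extending Edmonds, Nikolov and Ullman [ENU20], Liu, Upadhyay and Zou [LUZ24] proved that for $2\le p<\infty$, $\epsilon<1/2$ and $\delta\le c\epsilon$,
$$\frac{c\,\gamma_{(p)}(A)}{\epsilon}\ \le\ \mathsf{opt}_{\epsilon,\delta}(A)\ \le\ \frac{C\sqrt{p\ln(1/\delta)}\,\gamma_{(p)}(A)}{\epsilon},\tag{1}$$
with the matrix mechanism giving the upper bound.

They end by observing that the lower bound cannot hold at every input, because the constant mechanism $Ax_0$ is exact at $x_0$. They ask whether accuracy at one input must be paid for at another.

We ask instead *how many* inputs can escape the lower bound. Define
$$\rho_{\epsilon,\delta}(A,\alpha)=\limsup_{N\to\infty}\ \sup_{\mathcal M}\ \Pr_{x\sim\mathrm{Unif}[0,N]^n}\big[\mathsf{err}(\mathcal M,x)\le\alpha\big].$$
Clearly $\rho=1$ when $\alpha>\mathsf{opt}_{\epsilon,\delta}(A)$. Below this threshold, $\rho$ obeys a law that involves neither $A$ nor $p$.

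**Theorem 2** (Informal statement of Theorem 3). *For negligible $\delta$ and high-dimensional $A$, the largest fraction of inputs on which an $(\epsilon,\delta)$-DP mechanism can have error $\mathsf{opt}_{\epsilon,\delta}(A)/K$, for $K>1$, is $\delta^{(1+o(1))K}$.*

Thus a one percent gain over the worst-case optimum is possible on only about a $\delta$ fraction of inputs. A tenfold gain is still possible on about a $\delta^{10}$ fraction, however large the dimension.

The question is a private counterpart of *superefficiency* in statistics. There, Le Cam [LC53] showed that the asymptotic variance bound can be beaten only on a null set of parameters. Earlier lower bounds in privacy take two other forms.

1. (Worst case.) The bounds in [HT10, BDKT12, ENU20, LUZ24], and the recent tight bounds for continual counting [BDL26, HL26], are stated for the largest error over all inputs.
2. (Instance optimality.) The bounds in [AD20, HLY21, NT24] hold at or near every input. They require unbiasedness, or use a benchmark that depends on the neighborhood of the input.

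We know of no earlier study of $\rho$.

### 1.1 Our Contributions

Throughout, $0<\epsilon\le1$, and
$$t=\frac{\ln(1/\delta)}{\epsilon},\qquad \Delta=\|A\|_{1\to p}.$$
So $t$ is the distance at which group privacy expires, and $t\Delta$ is the largest effect that $t$ individuals have on the answer. The letters $c,C$ denote positive constants, universal unless stated otherwise.

**Theorem 3** (Sharp law). *Consider a sequence of instances $(A,p,\epsilon,\delta,K)$ with $p\ge1$ and $\liminf K>1$. Put $\alpha=\mathsf{opt}_{\epsilon,\delta}(A)/K$, and suppose that*
$$\text{(H1)}\quad \ln(2n/\epsilon)+p\ln(2K)=o(\ln(1/\delta)),\qquad\qquad\text{(H2)}\quad t\Delta=o(\alpha).$$
*Then*
$$\rho_{\epsilon,\delta}(A,\alpha)=\delta^{(1+o(1))K}.$$
*Moreover, for every distribution $\pi$ on $\mathbb R^n$, there is an $(\epsilon,\delta)$-DP mechanism with worst-case error $(1+o(1))\mathsf{opt}_{\epsilon,\delta}(A)$ whose error is at most $\alpha$ on a set of $\pi$-measure at least $\delta^{(1+o(1))K}$.*

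In particular, accuracy on this many inputs costs nothing in the worst case, to first order.

The next theorem is not asymptotic, and it allows large $\delta$. It measures the gain against the lower bound in (1), through
$$K_\gamma=\frac{\gamma_{(p)}(A)}{\epsilon\alpha}.$$

**Theorem 4.** *Let $p\ge2$, $\delta\le c\epsilon^2$, $\alpha\ge t\Delta$ and $K_\gamma\ge C$. Then*
$$\delta^{\,C\sqrt{p\ln(2n)}\,K_\gamma}\ \le\ \rho_{\epsilon,\delta}(A,\alpha)\ \le\ \delta^{\,cK_\gamma}.$$

We apply these results to the two query classes studied in [LUZ24]. Let $A_{\mathsf{prefix}}$ be the $n\times n$ lower-triangular all-ones matrix. It can violate (H2), but the sharp law still holds.

**Theorem 5** (Prefix sum). *Fix $p\ge2$, $\epsilon<1/2$ and $K>1$. Let $n\to\infty$ with $\ln n=o(\ln(1/\delta))$ and $\ln(1/\delta)\le e^{\sqrt{\ln n}}$. Then both conclusions of Theorem 3 hold for $A_{\mathsf{prefix}}$.*

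Let $A_{\mathsf{parity}}$ be the matrix of the $m=\binom dw$ parities of weight $w$ on $\{\pm1\}^d$. Here $n=2^d$, $\Delta=m^{1/p}$ and $\gamma_{(p)}=m^{1/2+1/p}$.

**Theorem 6** (Parity queries). *Fix $p\ge2$ and $w\ge1$, and let the constants depend on them. If $d\ge2w$, $\delta\le c\epsilon^2/m$, $\alpha\ge t\Delta$ and $K_\gamma\ge C(1+\epsilon\sqrt d)$, then*
$$\rho_{\epsilon,\delta}(A_{\mathsf{parity}},\alpha)=\delta^{\,\Theta(\sqrt d\,K_\gamma)}.$$

So the factor $\sqrt{\ln n}$ in Theorem 4 is necessary. Also, neither hypothesis of Theorem 3 can be dropped.

- For (H1), take parity queries with $w=3$, $\epsilon=1/4$, $K_\gamma=C\sqrt d$ and $4\ln d\le\ln(1/\delta)=o(\ln n)$. Then (H2) holds, and (1) gives $K\to\infty$ and $K=o(\sqrt d\,K_\gamma)$. Hence $\rho=\delta^{\omega(K)}$.
- For (H2), take the single query $A=(1)$ and fixed $\epsilon<1/2$. Lemma 15 below gives $\rho\ge c\alpha/t\ge c/(K\ln(1/\delta))$.

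**Organization of the proof.** Section 2.1 introduces a volume growth constant, and Section 2.2 turns growth into a bound on $\rho$. Sections 2.3, 2.4 and 2.5 prove Theorems 3, 4 and 5. Appendix A collects standard facts, and Appendix B gives an overview and credits the techniques. Theorem 6 is proved in Appendix C. The mechanisms are built in Appendix D, and Appendix E proves the lemmas of Section 2.1.

## 2 Lower Bound on Most Inputs and its Application

### 2.1 Growth along the sensitivity polytope

Let $a_1,\dots,a_n$ be the columns of $A$, and let $\mathcal R$ be their span. Let $P=AB_1^n$ be the sensitivity polytope, $\|\cdot\|_P$ its norm on $\mathcal R$, and $B$ the unit ball of $\ell_p^m$.

A *slice* is a compact subset $X$ of a translate of $\mathcal R$ whose volume $|X|$ in that translate is positive. Define
$$g(s)=\inf_{\text{slices }X\subseteq B}\ln\frac{|X+sP|}{|X|},\qquad h=h(A)=\liminf_{s\to0}\frac{g(s)}s.$$
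The number $h$ is an anisotropic Cheeger constant (cf. [KN08]).

**Lemma 7.** *We have $\Delta\le h\le n\Delta$, and the following hold.*

*(a) For all $\alpha,\eta>0$, there is a slice $X\subseteq\alpha B$ with $|X+sP|\le e^{(s+\eta)h/\alpha}|X|$ for every $s\ge0$.*

*(b) If a random vector $z$ has a smooth density $f$ on $\mathbb R^m$, and $0\le a<b$, then*
$$\int\max_j|\partial_{a_j}f|\ \ge\ \frac hb\Big(1-\frac{\mathbb E(\|z\|_p-a)_+}{b-a}\Big)-\frac{\Delta}{b-a}.$$

Part (a) yields a purely private additive noise mechanism.

**Lemma 8.** *Let $\tau>0$ and $0<\theta\le1/2$. There is a random vector $z$ on a translate of $\mathcal R$ whose log-density is $\tau$-Lipschitz in $\|\cdot\|_P$, and which satisfies, for all $q\ge1$,*
$$\big(\mathbb E\|z\|_p^q\big)^{1/q}\le\frac h{(1-\theta)\tau}+\frac{2q\Delta}{\theta^2\tau}.$$
*In particular, $x\mapsto Ax+z$ is $(\tau,0)$-DP.*

Every use of approximate privacy costs an additive $\delta$. We therefore need to realize the growth rate $h$ with few shifts. For a finite measure $\mu$ on $\mathbb R^m$ and a finite set $V\subset\mathbb R^n$, let $\mu^V$ be the smallest measure that dominates the translates of $\mu$ by $Av$, $v\in V$. We write $\|\mu\|$ for total mass.

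**Lemma 9.** *Let $0<\theta\le1/25$, $\Delta\le\theta^2h$ and $\alpha,u>0$. Let $k\ge uh/(\theta^5\alpha)$ be an integer. There is a set $V\subset uB_1^n$ of at most $(2n)^k$ points such that every finite measure $\mu$ on $\alpha B$ satisfies*
$$\|\mu^V\|\ge\exp\Big(\frac{(1-25\theta)\,uh}{\alpha+u\Delta}\Big)\|\mu\|.$$

### 2.2 Thickening the set of accurate inputs

**Lemma 10.** *Let $\alpha_0>\alpha>0$, $u,\lambda,s_1>0$, $T\ge1$ and $0<\zeta\le1$. Suppose that for every finite measure $\mu$ on $(\alpha_0+s_1\Delta)B$ there is a set $V\subset uB_1^n$ of at most $T$ points with*
$$e^{-\epsilon\lceil u\rceil}\|\mu^V\|\ge(e^{\lambda u}+\zeta)\|\mu\|.$$
*Put*
$$q=1-\frac{\alpha}{\alpha_0},\qquad \bar\delta=\frac{T\delta}{\epsilon\zeta},\qquad t_0=\frac1\epsilon\ln\frac q{2\bar\delta}-1.$$
*Then*
$$\rho_{\epsilon,\delta}(A,\alpha)\le q^{-1}\max\big\{\bar\delta e^{-\lambda t_0},\ e^{-\lambda s_1}\big\}.$$

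*Proof.* Let $\mathcal M$ be $(\epsilon,\delta)$-DP. By inner regularity, it suffices to bound the volume of a compact set $S\subseteq[0,N]^n$ on which the error is at most $\alpha$. Put $S_s=S+sB_1^n$, and define a measure on $\mathbb R^m$ by
$$\mu_s(U)=\int_{S_s}\Pr\big[Ax-\mathcal M(x)\in U\cap(\alpha_0+s\Delta)B\big]\,dx.$$

For $x\in S$, Markov's inequality gives $\|Ax-\mathcal M(x)\|_p\le\alpha_0$ with probability at least $q$. So $\|\mu_0\|\ge q|S|$. By group privacy (equation (5) in Appendix A),
$$\|\mu_s\|\ge\big(qe^{-\epsilon(s+1)}-\delta/\epsilon\big)|S_s|\ge\bar\delta\,|S_s|\qquad\text{for }0\le s\le t_0.\tag{2}$$

Let $\|v\|_1\le u$. Then $S_s+v\subseteq S_{s+u}$. Also, if $Ax-y$ lies in $(U-Av)\cap(\alpha_0+s\Delta)B$, then $A(x+v)-y$ lies in $U\cap(\alpha_0+(s+u)\Delta)B$. Applying (5) to $x$ and $x+v$, and integrating over $x\in S_s$, gives
$$\mu_{s+u}(U)\ge e^{-\epsilon\lceil u\rceil}\mu_s(U-Av)-\frac\delta\epsilon|S_s|.$$

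For $s\le s_1$, take the set $V$ that the hypothesis provides for $\mu_s$. Choose a partition $(U_v)_{v\in V}$ of $\mathbb R^m$ with $\|\mu_s^V\|=\sum_v\mu_s(U_v-Av)$. Summing the last inequality over this partition,
$$\|\mu_{s+u}\|\ge e^{\lambda u}\|\mu_s\|+\zeta\big(\|\mu_s\|-\bar\delta|S_s|\big).\tag{3}$$

Let $s^*$ be the first of $0,u,2u,\dots$ at which either $\|\mu_s\|<\bar\delta|S_s|$ or $s>s_1$. By (3), $\|\mu_{s^*}\|\ge e^{\lambda s^*}q|S|$. There are two cases.

1. **When $\|\mu_{s^*}\|<\bar\delta|S_{s^*}|$.** Then $s^*>t_0$ by (2), so $q|S|\le\bar\delta e^{-\lambda t_0}|S_{s^*}|$.
2. **When $s^*>s_1$.** Since $\|\mu_{s^*}\|\le|S_{s^*}|$, we get $q|S|\le e^{-\lambda s_1}|S_{s^*}|$.

Finally, $|S_{s^*}|\le(N+2s_1+2u)^n$ for every $\mathcal M$. Divide by $N^n$ and let $N\to\infty$. ∎

### 2.3 Proof of Theorem 3

We first prove both halves of the law with $h/\epsilon$ in place of $\mathsf{opt}_{\epsilon,\delta}(A)$. In the next two theorems,
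$$K=\frac h{\epsilon\alpha},$$
and we assume (H1), (H2) and $\liminf K>1$ for this value of $K$.

**Theorem 11** (Lower bound on most inputs). $\rho_{\epsilon,\delta}(A,\alpha)\le\delta^{(1-o(1))K}$.

*Proof.* Fix $c_0\in(0,1)$ with $K\ge1+c_0$ eventually, and fix $0<\theta\le c_0/120$. We apply Lemma 10 with
$$\alpha_0=(1+\theta)\alpha,\qquad s_1=\frac{4t}{c_0},\qquad u=\min\Big\{1,\frac1{\theta K}\Big\},$$
$$\lambda=\big((1-29\theta)K-1\big)\epsilon,\qquad\zeta=\theta uK\epsilon.$$
Note that $\theta\epsilon\le\zeta\le1$ and $\lambda\ge c_0K\epsilon/4$.

By (H1) and (H2), eventually $\Delta\le\theta^2h$ and $\alpha_0+(s_1+u)\Delta\le(1+2\theta)\alpha$. Since $uh/\alpha=uK\epsilon\le1/\theta$, Lemma 9 applies at radius $\alpha_0+s_1\Delta$ with $k=\lceil\theta^{-6}\rceil$. It gives a set $V$ of at most $T=(2n)^k$ shifts with
$$\|\mu^V\|\ge e^{(1-27\theta)uK\epsilon}\|\mu\|.$$
Also $\epsilon\lceil u\rceil=\epsilon\le u\epsilon(1+\theta K)$. Therefore
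$$e^{-\epsilon\lceil u\rceil}\|\mu^V\|\ge e^{\lambda u+\zeta}\|\mu\|\ge(e^{\lambda u}+\zeta)\|\mu\|,$$
as Lemma 10 requires.

The numbers $k$ and $q$ are constants. So (H1) gives $\bar\delta=\delta^{1-o(1)}$ and $t_0=(1-o(1))t$. Hence
$$\bar\delta e^{-\lambda t_0}=\delta^{(1-o(1))(1-29\theta)K},\qquad e^{-\lambda s_1}\le\delta^K.$$
As $\theta$ can be arbitrarily small, the theorem follows. ∎

**Theorem 12** (Matching mechanism). *For every distribution $\pi$ on $\mathbb R^n$, some $(\epsilon,\delta)$-DP mechanism has worst-case error at most $(1+o(1))h/\epsilon$, and has error at most $\alpha$ on a set of $\pi$-measure at least $\delta^{(1+o(1))K}$. The $o(1)$ terms do not depend on $\pi$.*

We prove Theorem 12 in Appendix D. It remains to identify the worst-case optimum.

**Lemma 13.** *If $\ln(2n/\epsilon)+p=o(\ln(1/\delta))$ and $t\Delta=o(h/\epsilon)$, then $\mathsf{opt}_{\epsilon,\delta}(A)=(1+o(1))h/\epsilon$.*

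*Proof.* The hypotheses give $p\Delta=o(h)$, so Lemma 8 with $\tau=\epsilon$ gives the upper bound. For fixed $\theta>0$, Theorem 11 with $K=1+\theta$ shows that eventually $\rho<1$ at $\alpha=h/((1+\theta)\epsilon)$. So no mechanism has this error at every input. ∎

*Proof of Theorem 3.* Lemma 8 with $\theta=1/2$ gives
$$\mathsf{opt}_{\epsilon,\delta}(A)\le(2h+8p\Delta)/\epsilon.\tag{4}$$
By (H1), $p\Delta/\epsilon=o(t\Delta)$. By (H2), $t\Delta=o(\mathsf{opt}_{\epsilon,\delta}(A))$. So (4) implies $t\Delta=o(h/\epsilon)$, and Lemma 13 gives $h/(\epsilon\alpha)=(1+o(1))K$. Now apply Theorems 11 and 12. ∎

### 2.4 Connecting $\rho$ and $\gamma_{(p)}$: Proof of Theorem 4

Write $\gamma=\gamma_{(p)}(A)$.

**Upper bound on $\rho$.** Let $\mu$ be a probability measure on $3\alpha B$, and put $\Sigma=\int zz^\top d\mu$. By Jensen's inequality, $(\sum_i\Sigma_{ii}^{p/2})^{1/p}\le3\alpha$. There must be a vector $\phi$ and a column $a_j$ with
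$$|\langle\phi,a_j\rangle|>\frac\gamma{4\alpha}\sqrt{\phi^\top\Sigma\phi}.$$
Otherwise $A=\Sigma^{1/2}R$ with $\|R\|_{1\to2}\le\gamma/(4\alpha)$, which would give $\gamma\le3\gamma/4$.

Put $\eta=16\alpha/\gamma$. By Chebyshev's inequality, the slab $\{z:|\langle\phi,z\rangle|<\eta|\langle\phi,a_j\rangle|/2\}$ has $\mu$-measure at least $3/4$. Its translates by integer multiples of $\eta a_j$ are disjoint. So $V=\{i\eta e_j:|i|\le10\}$ satisfies $\|\mu^V\|\ge63/4$.

Take $u=10\eta=160/(\epsilon K_\gamma)$. For $K_\gamma\ge160$ we have $\epsilon\lceil u\rceil\le2$, and $e^{-2}\cdot63/4>2.1$. Since $t\Delta\le\alpha$, Lemma 10 applies with
$$\alpha_0=2\alpha,\quad s_1=t,\quad T=21,\quad\zeta=0.1,\quad e^{\lambda u}=2.$$
As $\delta\le c\epsilon^2$, we have $\bar\delta\le1$ and $t_0\ge t/2$. Hence $\rho\le2\cdot2^{-t/(2u)}\le\delta^{cK_\gamma}$.

**Lower bound on $\rho$.** Take an optimal factorization $A=LR$ with $\|R\|_{1\to2}=1$. Let $f$ be the density of $z\sim\mathcal N(0,\Sigma)$, where $\Sigma=LL^\top+\xi I$ and $\xi>0$ is small. Then $\mathbb E\|z\|_p\le2\sqrt p\,\gamma$. Since $a_j^\top\Sigma^{-1}a_j\le1$,
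$$\int\max_j|\partial_{a_j}f|=\mathbb E\max_j|a_j^\top\Sigma^{-1}z|\le\sqrt{2\ln(2n)}.$$
Use Lemma 7(b) with $a=0$ and $b=4\sqrt p\,\gamma$. As $\Delta\le\gamma$, it gives $h\le C\sqrt{p\ln(2n)}\,\gamma$.

Lemma 15 in Appendix D, applied to the slice of Lemma 7(a) with $\eta=1$, now gives
$$\rho\ge e^{-1}e^{-Cth/\alpha}\ge\delta^{C\sqrt{p\ln(2n)}\,K_\gamma}.\qquad∎$$

### 2.5 Application: The sharp law for prefix sum

*Proof of Theorem 5.* Write $A=A_{\mathsf{prefix}}$. By (1) and the estimate $\gamma_{(p)}(A)=\Omega(n^{1/p}\ln n)$ of [LUZ24], we have $\mathsf{opt}_{\epsilon,\delta}(A)=\Omega(n^{1/p}\ln n)$.

Cut $[n]$ into $b=\lceil e^{p\sqrt{\ln n}}\rceil$ consecutive blocks of nearly equal length. Write $A=A_1+A_2$, where $A_1$ sums the preceding blocks and $A_2$ computes the prefix sum inside the current block. Then $t\|A_2\|_{1\to p}=O(n^{1/p})$.

Put $\theta=(\ln n)^{-1/8}$ and $\epsilon_\pm=(1\pm\theta)\epsilon$. Run the $(\theta\epsilon,0)$-DP binary tree mechanism [DNPR10, CSS11] on the block sums. Each coordinate of its error is a sum of $O(\ln b)$ independent Laplace variables of scale $O(\ln b/\theta)$. So it estimates $A_1x$ with error
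$$\alpha_1=O\big(n^{1/p}(\ln b)^{3/2}/\theta\big)=o(n^{1/p}\ln n).$$

Adding or subtracting this estimate converts a mechanism for $A_2$ into one for $A$, and back. Hence
$$\mathsf{opt}_{\epsilon_+,\delta}(A_2)-\alpha_1\le\mathsf{opt}_{\epsilon,\delta}(A)\le\mathsf{opt}_{\epsilon_-,\delta}(A_2)+\alpha_1,$$
$$\rho_{\epsilon_-,\delta}(A_2,\alpha-\alpha_1)\le\rho_{\epsilon,\delta}(A,\alpha)\le\rho_{\epsilon_+,\delta}(A_2,\alpha+\alpha_1).$$

The first line and (4) give $h(A_2)=\Omega(n^{1/p}\ln n)$. So Lemma 13 applies to $A_2$, and $\mathsf{opt}_{\epsilon,\delta}(A)=(1+o(1))h(A_2)/\epsilon$. By Theorems 11 and 12, both ends of the second line are $\delta^{(1+o(1))K}$.

For the second conclusion, add the estimate of $A_1x$ to the mechanism of Theorem 12 for $(A_2,\epsilon_-,\alpha-\alpha_1)$. ∎

## 3 Discussion and Limitations

For general mechanisms, optimality at every input is impossible, but optimality at almost every input holds. Under (H1) and (H2), we have found the size of the exceptional set, including the constant in the exponent.

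The results have three limitations.

1. When $\delta$ is not negligible in $n$, Theorem 4 determines the exponent for a general matrix only within a factor $O(\sqrt{p\ln n})$. Theorem 6 closes this gap for parity queries, but only when $K_\gamma\ge C(1+\epsilon\sqrt d)$. We do not know whether $h/(\epsilon\alpha)$ gives the right order for all matrices in this regime.
2. As in [LUZ24], inputs are real vectors. Our mechanisms work for any input distribution, but our lower bounds use fractional shifts. We do not claim them for the density of integer inputs.
3. The mechanisms come from a random construction, and we make no claim about their running time.

## A Basic Definitions and Preliminaries

**Differential privacy.** Mechanisms are Borel Markov kernels. Iterating Definition 1 gives *group privacy*: if $\|x-x'\|_1\le s$, then
$$\Pr[\mathcal M(x')\in U]\ge e^{-\epsilon\lceil s\rceil}\Pr[\mathcal M(x)\in U]-\delta/\epsilon.\tag{5}$$
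Privacy parameters add under composition. For $\delta\le1/2$, a real function of sensitivity $1$ can be released with $(\epsilon/2,\delta/2)$-DP by adding truncated Laplace noise of absolute value at most $Ct$ [GDGK20].

**Measures.** With respect to the sum of the translates of $\mu$, the density of $\mu^V$ is the pointwise maximum of their densities. Hence $(\mu^V)^W=\mu^{V+W}$. Also, $\|\mu^V\|=\sum_v\mu(U_v-Av)$ for some Borel partition $(U_v)_{v\in V}$.

**Convex geometry.** If $X$ is compact and $Q$ is a convex body, then $|X+Q|=|X+\operatorname{int}Q|$. Indeed, each point of the difference of these sets lies on the boundary of a translate of $Q$ whose interior misses the difference. So the difference has no Lebesgue density point.

## B High-Level Overview of Our Techniques

**Lower bound.** Bhaskara et al. [BDKT12] average a mechanism over all inputs to obtain additive noise. That average cannot certify a fraction below $\delta$, because a private mechanism may publish $Ax$ with probability $\delta$ at every input. We average only over the $s$-neighborhood of the accurate inputs, and let $s$ grow.

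Each unit of distance multiplies the mass of accurate outputs by about $e^{K\epsilon}$ through geometry, and by $e^{-\epsilon}$ through privacy. This continues for at least distance $t$, which accounts for a factor $\delta^{K-1}$. It can stop only while the mass per unit volume is below roughly $\delta$, which accounts for the last factor $\delta$.

**Upper bound.** We scatter cells of error radius $\alpha$, with a fixed answer on each. Enlarging a cell by distance $t$ multiplies its volume by $\delta^{-K}$. Keeping the enlarged cells disjoint by random deletion gives density only $\delta^{2K}$. Allowing them to overlap polynomially many times reaches $\delta^K$.

**Comparison of techniques.** Several ingredients come from earlier work.

- Volume arguments, and noise that is log-Lipschitz in $\|\cdot\|_P$, go back to Hardt and Talwar [HT10].
- The induction in Lemma 7(a) is Petridis's proof of Plünnecke's inequality [Pet12].
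- Extracting a factorization from a covariance matrix, as in Section 2.4, follows [ENU20, NT24, LUZ24].
- Random arrangements of bounded multiplicity are due to Erdős and Rogers [ER62]. Ghentiyala et al. [GKKM26] run the exponential mechanism over such cells to save random bits, and theirs is the construction closest to ours. Their cells cover the space. Ours are sparse, and we weight them at two rates to avoid the usual factor of two in $\epsilon$.
- Lemma 15 uses propose-test-release [DL09].
- The exponential tilts in Appendix C are in the spirit of fingerprinting [BUV14, LT24].

## C Proof of Theorem 6

The lower bound on $\rho$ is Theorem 4 with $n=2^d$. We prove the upper bound. Constants may depend on $w$.

Put $\sigma=\alpha m^{-1/p}=\sqrt m/(\epsilon K_\gamma)$, so that $\sigma\ge t$. Put $r_x(y)=\|y-Ax\|_2/\sqrt m$, which is $1$-Lipschitz in $x$ for the $\ell_1$ norm. Let $S$ and $S_s$ be as in the proof of Lemma 10. For $x\in S$, we have $r_x(\mathcal M(x))\le2\sigma$ with probability at least $1/2$.

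**Truncating the mechanism.** Reweight the law of $\mathcal M(x)$ by
$$\chi_x(y)=\big(e^{-\epsilon(r_x(y)-3\sigma)_+}-\delta\big)_+,$$
and call the resulting measure $\tilde Q_x$. It is supported on $\{r_x\le4\sigma\}$.

For neighboring $x,x'$ we have $\chi_{x'}\le e^\epsilon\chi_x+2\delta$, and so $\tilde Q_{x'}(U)\le e^{2\epsilon}\tilde Q_x(U)+5\delta$. For $x\in S_{t/4}$, (5) gives
$$\|\tilde Q_x\|\ge(1-\delta)\Big(\frac{\delta^{1/4}}{2e}-\frac\delta\epsilon\Big)\ge\sqrt\delta.$$
Since $5\sqrt\delta\le\epsilon$, the masses at neighboring points of $S_{t/4}$ differ by a factor at most $e^{3\epsilon}$. The normalized measures $Q_x$ therefore satisfy $Q_{x'}(U)\le e^{5\epsilon}Q_x(U)+5\sqrt\delta$ for neighbors in $S_{t/4}$. Using this in both directions,
$$|Q_{x'}-Q_x|\le C\epsilon\,Q_x+\nu,\tag{6}$$
where $\nu$ is a measure of mass at most $10\sqrt\delta$ on $\{r_x\le5\sigma\}$. Let $F(x)$ be the mean of $Q_x$.

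**Projecting to one-way marginals.** Split $[d]=I\cup J$ with $|I|=\lceil d/2\rceil$. Put $m'=\binom{|J|}{w-1}=\Theta(m/d)$. Index the columns by $(j,b)\in\{\pm1\}^I\times\{\pm1\}^J$. Define $\Pi_b:\mathbb R^m\to\mathbb R^I$ by
$$(\Pi_by)_i=\frac1{m'}\sum_{J'\subseteq J,\ |J'|=w-1}y_{\{i\}\cup J'}\prod_{l\in J'}b_l.$$
Then $\Pi_ba_{(j,b)}=j$ and $\|\Pi_b\|_{2\to2}=1/\sqrt{m'}$. For uniform $b$, we have $\mathbb E_b\|\Pi_by\|_2^2\le\|y\|_2^2/m'^2$.

Put $\varrho=d/(\epsilon K_\gamma)=\sigma d/\sqrt m$. Let $U_b(x)=\Pi_b(Ax-F(x))$. Let $\Sigma_b(x)$ be the second moment matrix of $\Pi_b(y-Ax)$ under $y\sim Q_x$. Then
$$\mathbb E_b\|U_b(x)\|_2^2\le\mathbb E_b\operatorname{tr}\Sigma_b(x)\le C\varrho^2.$$

For neighbors $x,x'\in S_{t/4}$, put
$$\Gamma=\Pi_b(F(x')-F(x))=\int\Pi_b(y-Ax)\,d(Q_{x'}-Q_x)(y).$$
By (6) and $\delta\le c\epsilon^2/m$, every vector $\phi$ satisfies
$$|\langle\phi,\Gamma\rangle|\le C\epsilon\sqrt{\phi^\top\Sigma_b(x)\phi}+C\epsilon\varrho\|\phi\|_2/\sqrt d.\tag{7}$$

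**Growth of $S_s$.** For constants $c_1,C_1$ chosen below, put
$$\beta=\frac{c_1\sqrt d}\varrho,\qquad\eta=\frac{C_1(1+\epsilon\sqrt d)}{K_\gamma}.$$
The hypothesis on $K_\gamma$ ensures $\eta\le1$. Define a product distribution on $\{\pm1\}^I$ by
$$V_b(j\mid x)=\prod_{i\in I}\frac{e^{\beta j_iU_b(x)_i}}{2\cosh(\beta U_b(x)_i)}.$$
Its mean is $\bar j=\tanh(\beta U_b(x))$, and its covariance is at most the identity.

Fix $x\in S_s$ with $s+\eta\le t/4$. Draw $b$ uniformly, draw $j\sim V_b(\cdot\mid x)$, and set $x'=x+\eta e_{(j,b)}$. Then $U_b(x')-U_b(x)=\eta j-\Gamma$. Since $(\ln\cosh)''\le1$,
$$\ln\frac{V_b(j\mid x')}{V_b(j\mid x)}\ge\beta\langle j-\bar j,\eta j-\Gamma\rangle-\beta^2\eta^2d-\beta^2\|\Gamma\|_2^2.$$
We have $\mathbb E\langle j-\bar j,j\rangle\ge d/2-C\beta^2\varrho^2$. Taking $\phi=j-\bar j$ in (7) gives $\mathbb E|\langle j-\bar j,\Gamma\rangle|\le C\epsilon\varrho$. Taking $\phi=\Gamma$ gives $\mathbb E\|\Gamma\|_2^2\le C\epsilon^2\varrho^2$. Substituting $\beta$ and $\eta$,
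$$\mathbb E\ln\frac{V_b(j\mid x')}{V_b(j\mid x)}\ge\beta\eta d\Big(\frac12-Cc_1^2-\frac C{C_1}-2c_1C_1-\frac{Cc_1}{C_1}\Big)\ge\frac{\beta\eta d}4,$$
once $C_1$ is chosen large and then $c_1$ small. By Jensen's inequality,
$$|S_{s+\eta}|=\mathbb E_b\sum_j\int_{S_{s+\eta}}V_b(j\mid x')\,dx'\ge\int_{S_s}\mathbb E_b\sum_jV_b(j\mid x+\eta e_{(j,b)})\,dx\ge e^{\beta\eta d/4}|S_s|.$$

Iterate this $\lfloor t/(4\eta)\rfloor\ge t/(8\eta)$ times. We get $|S|\le e^{-\beta dt/32}(N+t)^n$. As $\beta dt=c_1\sqrt d\,K_\gamma\ln(1/\delta)$, the theorem follows. ∎

## D Proofs of the Upper Bounds

A family of *cells* for a slice $X$ is a countable family of Borel sets $D_i\subseteq\mathbb R^n$, with labels $y_i\in\mathbb R^m$, such that $Ax-y_i\in X$ for all $x\in D_i$. Let $d_i(x)$ be the $\ell_1$ distance from $x$ to $D_i$.

**Lemma 14.** *Let $X$ be a slice and $t_1>0$. Put*
$$\omega=\frac{|X|}{|X+(t_1+1)P|},\qquad\ell=\big\lceil n\log_2(2t_1+1)+\log_2(4/\omega)\big\rceil.$$
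*For every distribution $\pi$, there is a family of cells for $X$ with $\pi(\bigcup_iD_i)\ge\omega/4$, such that every $x\in\mathbb R^n$ has $d_i(x)<t_1$ for at most $\ell$ indices $i$.*

*Proof.* Say $X\subset z_0+\mathcal R$. Let $\{y_i\}$ be a Poisson process on $\mathcal R-z_0$ of intensity $1/|X+(t_1+1)P|$. For $z\in\mathcal R$, let $N(z)$ count the indices with $z-y_i\in X+(t_1+1)P$. This is a Poisson variable of mean $1$, so $\Pr[N(z)>\ell]\le2^{-\ell}$.

Choose $\mathcal N\subset\mathcal R$ of size at most $(2t_1+1)^n$ with $t_1P\subseteq\mathcal N+P$. Set
$$D_i=\{x:\ Ax-y_i\in X,\ \text{ and }N(Ax+z)\le\ell\text{ for all }z\in\mathcal N\}.$$
A fixed $x$ lies in some cell with probability at least $1-e^{-\omega}-(2t_1+1)^n2^{-\ell}\ge\omega/4$. So some realization has $\pi(\bigcup_iD_i)\ge\omega/4$.

Suppose $x'$ is within distance $t_1$ of a point $x$ of some cell. Pick $z\in\mathcal N$ with $Ax'\in Ax+z+P$. Every $i$ with $d_i(x')<t_1$ has $Ax'-y_i\in X+t_1P$, and so is counted by $N(Ax+z)\le\ell$. ∎

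*Proof of Theorem 12.* Fix $0<\theta\le1/10$. Put
$$\alpha_1=(1-3\theta)\alpha,\qquad t_1=(1+5\theta)t,\qquad W=(\theta/K)^p.$$
Take $X\subseteq\alpha_1B$ from Lemma 7(a) with $\eta=1$, and take cells from Lemma 14. Then
$$\ln(1/\omega)\le(t_1+2)h/\alpha_1=(1+O(\theta))K\ln(1/\delta).$$
So the cells have $\pi$-measure at least $\delta^{(1+O(\theta))K}$. Since $h\le n\Delta$, (H2) also gives $\ln(1/\omega)=o(n)$. Hence $\ell=O(n\ln(2t_1+1))$, and (H1) gives
$$s_0:=1+\frac1{\theta\epsilon}\ln\frac\ell{\theta\epsilon W}=o(t).$$

**The mechanism.** Define
$$\psi(s)=\begin{cases}\exp\big(-\theta\epsilon s-(1-3\theta)\epsilon(s-s_0)_+\big),&s<t_1,\\0,&s\ge t_1,\end{cases}\qquad Z(x)=W+\sum_i\psi(d_i(x)).$$
On input $x$, output $y_i$ with probability $\psi(d_i(x))/Z(x)$. With the remaining probability $W/Z(x)$, run the mechanism $\mathcal M_0$ of Lemma 8 with $\tau=(1-2\theta)\epsilon$. Since $p\Delta=o(h)$, the error of $\mathcal M_0$ is eventually at most $(1+5\theta)h/\epsilon\le2K\alpha$.

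**Privacy.** Let $x,x'$ be neighbors. If $d_i(x')\le s_0-1$, then $\psi(d_i(x'))\le e^{\theta\epsilon}\psi(d_i(x))$. The other indices contribute at most $\ell e^{-\theta\epsilon(s_0-1)}=\theta\epsilon W$ to $Z(x')$. Therefore
$$Z(x')\le(e^{\theta\epsilon}+\theta\epsilon)Z(x)\le e^{2\theta\epsilon}Z(x).$$
We now compare the three kinds of outcome at $x$ and at $x'$.

- A label with $d_i(x)<t_1-1$ has $\psi(d_i(x))\le e^{(1-2\theta)\epsilon}\psi(d_i(x'))$. So it is at most $e^\epsilon$ times as likely at $x$ as at $x'$.
- The event that $\mathcal M_0$ is run and lands in a given set is at most $e^{2\theta\epsilon}e^\tau=e^\epsilon$ times as likely at $x$ as at $x'$.
- The remaining labels have total probability at most $\ell W^{-1}e^{-(1-3\theta)\epsilon(t_1-1-s_0)}$ at $x$. This is eventually at most $\delta$, because $(1-3\theta)(1+5\theta)>1$.

So the mechanism is $(\epsilon,\delta)$-DP.

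**Error.** Every label that can be output at $x$ is within $\alpha_1+t_1\Delta$ of $Ax$, and eventually this is at most $(1-2\theta)\alpha$. So the worst-case error is at most $(1+5\theta)h/\epsilon$. On a cell we have $Z(x)\ge1$, so the error there is at most
$$(1-2\theta)\alpha+W^{1/p}\cdot2K\alpha=\alpha.$$
Letting $\theta\to0$ slowly completes the proof. ∎

When $\delta$ is large, we cannot afford the term $\ln\ell$ in $s_0$, and we use separated cells instead.

**Lemma 15.** *If $\delta\le1/2$ and $X\subseteq\alpha B$ is a slice, then $\rho_{\epsilon,\delta}(A,\alpha)\ge e^{-1}|X|/|X+CtP|$.*

*Proof.* Let $\xi$ be the truncated Laplace noise of Appendix A, with $|\xi|\le t_2=O(t)$. Put $t_1=2t_2+2$. Take a Poisson process $\{y_i\}$ as in Lemma 14, but of intensity $1/|X+2t_1P|$. Set
$$D_i=\{x:\ Ax-y_i\in X,\ \text{ and }Ax-y_j\notin X+2t_1P\text{ for all }j\ne i\}.$$
Each $x$ lies in a cell with probability $e^{-1}|X|/|X+2t_1P|$. So for any input distribution, some realization covers at least this measure. Distinct cells are at distance at least $2t_1$.

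On input $x$, output the label of the nearest cell if $\inf_id_i(x)+\xi\le t_2$. Otherwise run the matrix mechanism with parameters $(\epsilon/2,\delta/2)$.

If either of two neighbors can pass the test, then both have the same nearest cell. So composition gives $(\epsilon,\delta)$-DP. On a cell the test always passes, and the error is at most $\alpha$. ∎

## E Missing Proofs from Section 2.1

### E.1 Proof of Lemma 7

Since $P\subseteq\Delta B$, the slice $B\cap\mathcal R$ gives $g(s)\le n\ln(1+s\Delta)$.

For the reverse bound, take a column with $\|a_j\|_p=\Delta$, and measure length on lines parallel to $a_j$ in units of $a_j$. A nonempty section of a slice $X\subseteq B$ has length at most $2/\Delta$, and it gains at least $2s$ in $X+sP$. So $g(s)\ge\ln(1+s\Delta)$. Hence $\Delta\le h\le n\Delta$.

**(a)** Fix $\sigma>0$, and put $Q=\sigma P$ and $\Lambda=e^{g(\sigma)}$. We first show that the infimum $g(\sigma)$ is attained. Take a minimizing sequence $X_i$ that converges in Hausdorff distance to some $X\subseteq B$. The limit lies in a translate of $\mathcal R$, and we compare volumes after projecting to $\mathcal R$.

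Upper semicontinuity of volume gives $|X|\ge\limsup|X_i|\ge|Q|/\Lambda>0$. Fatou's lemma gives $|X+\operatorname{int}Q|\le\liminf|X_i+Q|$. By Appendix A, $X$ is a minimizer. Thus $|X+Q|=\Lambda|X|$, and $|X'+Q|\ge\Lambda|X'|$ for all compact $X'\subseteq X$.

Following [Pet12], we claim that $|X+Y+Q|\le\Lambda|X+Y|$ for every finite $Y\subset\mathcal R$. We induct on $Y$. When a point $y$ is added to $Y$, let
$$X'=\{x\in X:x+y+Q\subseteq X+Y+Q\}.$$
The left side grows by at most $|X+Q|-|X'+Q|\le\Lambda(|X|-|X'|)$. The set $(X\setminus X')+y$ misses $X+Y$, so $|X+Y|$ grows by at least $|X|-|X'|$. This proves the claim.

Let $Y$ increase to a dense subset of $kQ$. The union of the sets $X+Y+Q$ contains $X+\operatorname{int}((k+1)Q)$. So $|X+(k+1)Q|\le\Lambda|X+kQ|$ for every integer $k\ge0$, and therefore
$$|X+sP|\le e^{(s+\sigma)g(\sigma)/\sigma}|X|\qquad\text{for all }s\ge0.\tag{8}$$

In particular, $g(s)\le(s+\sigma)g(\sigma)/\sigma$. Letting $\sigma\to0$ gives $g(s)\le hs$ for all $s$. So (8) also holds with $h$ in place of $g(\sigma)/\sigma$. Take $\sigma=\eta/\alpha$ and scale $X$ by $\alpha$.

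**(b)** Let $F\ge0$ be Lipschitz and vanish outside $bB$. Put $F^s(z)=\max_{v\in sP}F(z+v)$. For $u>0$ we have $\{F^s\ge u\}=\{F\ge u\}+sP$. Apply the definition of $g$ in each translate of $\mathcal R$, and integrate over the translates and over $u$. This gives $\int F^s\ge e^{g(s/b)}\int F$.

Subtract $\int F$, divide by $s$, and let $s\to0$. By dominated convergence,
$$\int\max_j|\partial_{a_j}F|\ge\frac hb\int F.$$
Now take $F=f\chi$ with $\chi(z)=\big(1-(\|z\|_p-a)_+/(b-a)\big)_+$, and use $|\partial_{a_j}\chi|\le\Delta/(b-a)$. ∎

### E.2 Proof of Lemma 8

Take $X$ from Lemma 7(a) with $\alpha=h/((1-\theta)\tau)$ and $\eta=1/\tau$. On the translate of $\mathcal R$ that contains $X$, let $D(z)$ be the $\|\cdot\|_P$-distance from $z$ to $X$. Give $z$ density proportional to $e^{-\tau D(z)}$. The normalizing constant is at least $|X|$, so
$$\Pr[D(z)>s]\le\frac1{|X|}\int_s^\infty\tau e^{-\tau u}|X+uP|\,du\le\frac e\theta\,e^{-\theta\tau s}.$$
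Thus $\theta\tau D(z)$ is stochastically at most $\ln(e/\theta)$ plus a standard exponential variable. Hence $(\mathbb ED(z)^q)^{1/q}\le2q/(\theta^2\tau)$. The lemma follows from $\|z\|_p\le\alpha+\Delta D(z)$. ∎

### E.3 Proof of Lemma 9

Put $\eta=u/k$, $\alpha'=\alpha+u\Delta$ and $\beta=\eta h/\alpha'$, so that $\beta\le\theta^5$. Let $V_0=\{\pm\eta e_j:j\in[n]\}$, and let $V$ be the $k$-fold sumset of $V_0$. By $k$-fold iteration, it suffices to prove that
$$\|\mu^{V_0}\|\ge e^{(1-25\theta)\beta}$$
for every probability measure $\mu$ on $\alpha'B$.

Put $\tau=h/(\theta^2\alpha')$. Take four independent random vectors:

- $z_0\sim\mu$;
- $z_1$ and $z_2$ from Lemma 8 with parameters $(\tau,1/2)$, so that $\mathbb E\|z_i\|_p\le10h/\tau=10\theta^2\alpha'$;
- $z_3$ with a smooth density supported in $\theta^2\alpha'B$.

Their sum $z$ has a smooth density $f$, and $\mathbb E(\|z\|_p-\alpha')_+\le21\theta^2\alpha'$. Use Lemma 7(b) with $a=\alpha'$ and $b=(1+\theta)\alpha'$. Since $\Delta\le\theta^2h$,
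$$\eta\int\max_j|\partial_{a_j}f|\ge(1-23\theta)\beta.$$

For $i=1,2$, the derivative of the law of $z_i$ along $a_j$ is bounded in absolute value by $\tau$ times that law. So $|\partial_{a_j}f|\le\tau f$. Placing one derivative on $z_1$ and one on $z_2$ gives $|\partial_{a_j}^2f|\le\tau^2f$.

Since $\tau\eta=\beta/\theta^2\le\theta^3$, Taylor's formula yields
$$\max_{j,\pm}f(z\pm\eta a_j)\ge f(z)+\eta\max_j|\partial_{a_j}f(z)|-(\tau\eta)^2f(z).$$
The convolution of $\mu^{V_0}$ with the law of $z_1+z_2+z_3$ has a density that dominates the left side. Integrating,
$$\|\mu^{V_0}\|\ge1+(1-23\theta)\beta-\beta^2/\theta^4\ge1+(1-24\theta)\beta\ge e^{(1-25\theta)\beta}.\qquad∎$$
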